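# HIGH-ORDER INEXACT RESTORATION FOR DERIVATIVE-FREE OPTIMIZATION OF SMOOTH FUNCTIONS WITH INEXPENSIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact restoration method is given for minimizing a function $f$, known only through its values, subject to inexpensive constraints $h(x)=0$, $x\in\Omega$, with $\Omega\subset\mathbb R^n$ compact. The objective is evaluated only at restored points. We assume that its $p$th derivative is Lipschitz continuous, that restoration succeeds whenever it is called, and that certain global subproblems, which need no evaluations of $f$, are solved. Then every limit point $x^*$ minimizes $f+\mu\|\cdot-x^*\|^{p+1}$ on the feasible set, for some $\mu$. If $\Omega$ is a polytope and $h$ is smooth, this gives the KKT conditions and, for $p\ge2$, the second-order necessary condition on the whole critical cone, with no further constraint qualification. For differentiable $h$, an $\varepsilon$-KKT point is found with $O(\varepsilon^{-(p+1)/p})$ function values, and the dependence on $n$ is explicit. For $p=2,3$, in a range of parameters and with smoothness measured in the Frobenius norm, the number of feasible evaluations used to reach approximate optimality of order $p$ is optimal up to a constant factor.

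**Key words.** inexact restoration, derivative-free optimization, high-order optimality conditions, global convergence, evaluation complexity

**AMS subject classifications.** 65K05, 90C30, 90C56, 90C60

## 1. Introduction.

We are concerned with constrained problems whose objective function is expensive and supplies no derivatives, while the constraints are cheap to work with. Inexact restoration (IR) methods [16] suit this situation because they improve feasibility without evaluating the objective.

Bueno, Friedlander, Martínez, and Sobral [8] combined IR with direct search on the linearized constraints. Suppose that $\Omega$ is a polytope, first derivatives are Lipschitz continuous, and restoration never fails. Their main result [8, Theorem 4.2] says that limit points are feasible and satisfy the approximate gradient projection (AGP) condition, and hence are KKT points under the CPLD constraint qualification. Some qualification is needed for their method. Take $f(x)=x_2$, $h(x)=(x_1,x_1x_2)$, $\Omega=[-1,1]^2$, and restore by halving $x_1$. Starting from $(1,0)$, every tangent space is $\{0\}$, and the iterates tend to the origin, which is not a KKT point.

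The later IR theory known to us is also of first order. The weakest qualification under which AGP implies KKT was identified in [3]. For IR methods that use derivatives, complexity bounds appear in [9] and convergence to complementary approximate KKT points in [4]. Outside IR, an error bound suffices for bounded multipliers in an augmented Lagrangian method [2], and projected gradient descent accumulates at Bouligand stationary points of any closed set [18].

Regularization methods of order $p$ reach $\varepsilon$-stationarity in $O(\varepsilon^{-(p+1)/p})$ evaluations [7]. Cartis, Gould, and Toint [10] extended them to high-order optimality on arbitrary closed sets. These methods require all derivatives up to order $p$. With function values alone, Doikov and Grapiglia [11] obtain $O(n^{3/2}\varepsilon^{-3/2})$ evaluations for $p=2$, but their finite differences leave a thin feasible set. Hough and Roberts [13] use only feasible points and obtain first-order stationarity in $O(\varepsilon^{-2})$ evaluations on convex sets with interior.

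We introduce an IR method that uses only function values at restored points and has the following properties when $\nabla^pf$ is Lipschitz continuous and restoration succeeds.

1. Its limit points satisfy the strongest necessary optimality condition of order $p$. If $\Omega$ is a polytope and $h$ is smooth, they are KKT points without CPLD. For $p\ge2$ they also satisfy the second-order necessary condition on the whole critical cone (Theorem 4.2).
2. For differentiable $h$, it yields an $\varepsilon$-KKT point in $O(\varepsilon^{-(p+1)/p})$ evaluations. If all constraints are placed in $\Omega$, which may be any compact set, restoration is unnecessary and all evaluations are feasible. With one parameter tuned to the Lipschitz constant, the leading term then has the factor $n^{(p+1)/2}$ if that constant is measured in the operator norm, and $n^{(p^2+1)/(2p)}$ if it is measured in the Frobenius norm (Corollary 5.1).
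3. Among methods that use only feasible points, and with the Frobenius norm, its cost of approximate optimality of order $p=2,3$ is optimal in a range of parameters. For every $p$, its smallest regularization constant is optimal up to a power of $\log n$ among methods of polynomial cost (section 6).

As in [10], we count only evaluations of the objective and allow global subproblems over $\Omega$. These are harder than the subproblems of [8], and we make no claim about running time.

A model of degree $p$ has about $n^p$ coefficients, and on a general set we cannot choose where to measure them. We therefore keep $p+1$ models of increasing cost and consult each only when the cheaper ones predict no descent. Each model turns out to be wrong rarely enough to pay for the next.

Several ingredients are borrowed. Interpolation nodes of maximal determinant are the classical Fekete points, or the barycentric spanners of [5]. The amplification of errors by the square root of the dimension, and its necessity, are known for misspecified linear models [12, 15]. Counting samples by a log-determinant and bounding it through eigenvalue decay follows [20]. Old Hessians are reused in [11] and learned from prediction errors in [14].

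Section 2 collects background material, and section 3 states the algorithm. Convergence and complexity are proved in section 4. Section 5 treats the subproblems and the computation of an approximate KKT point. Section 6 contains the lower bounds and section 7 some open questions.

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms. On tensors it is the Frobenius norm.

$T_x$ is the Taylor polynomial of degree $p$ of $f$ at $x$.

$\mathcal T_\Omega(x)$ is the Bouligand tangent cone of $\Omega$ at $x$.

$C$ denotes positive constants, which may change from line to line and depend only on $p$ and on the constant $L_h$ of Assumption A3. Throughout, $n\ge2$.

## 2. Preliminary background.

The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{2.1}$$

where $\Omega\subset\mathbb R^n$ is nonempty and compact and $h:\Omega\to\mathbb R^m$ is continuous. We allow $m=0$. Fix an integer $p\ge1$. We call $x\in\Omega$ a *$(\delta,\mu)$-minimizer* if $\|h(x)\|\le\delta^{p+1}$ and

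$$f(x)\le f(z)+\mu\left(\delta^{p+1}+\|z-x\|^{p+1}+\|h(z)\|\right)\quad\text{for all } z\in\Omega. \tag{2.2}$$

A $(0,\mu)$-minimizer $x$ is feasible and minimizes $f+\mu\|\cdot-x\|^{p+1}$ on the feasible set. This function has the same derivatives as $f$ at $x$ up to order $p$. Thus $x$ satisfies every necessary condition for local optimality that involves the objective only through those derivatives. In particular, it is Bouligand stationary, and hence a KKT point under Guignard's qualification.

The term $\|h(z)\|$ in (2.2) gives more. The next proof is the usual argument with parabolic arcs; cf. [6].

**LEMMA 2.1.** *Let $\Omega$ be a polytope and $x$ a $(0,\mu)$-minimizer. Let $\Lambda$ be the set of KKT multipliers of norm at most $\mu$, that is, of $\lambda$ with $\|\lambda\|\le\mu$ and $(\nabla f(x)+\nabla h(x)\lambda)^Tv\ge0$ for all $v\in\mathcal T_\Omega(x)$.*

(i) *If $f$ and $h$ are $C^1$ near $x$, then $\Lambda\ne\emptyset$.*

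(ii) *If $p\ge2$ and $f$ and $h$ are $C^2$ near $x$, then for each $d\in\mathcal T_\Omega(x)$ with $\nabla f(x)^Td=0$ and $\nabla h(x)^Td=0$ there is $\lambda\in\Lambda$ such that*
$$d^T\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2h_i(x)\Big)d\ge0.$$

*Proof.* For (ii), let $v\in\mathcal T_\Omega(x)$. The point $z=x+sd+s^2v$ lies in $\Omega$ for small $s>0$. Insert it in (2.2), divide by $s^2$, and let $s\to0$. This gives

$$\max_{\|\lambda\|\le\mu}\Big\{(\nabla f(x)+\nabla h(x)\lambda)^Tv+\tfrac12d^T\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2h_i(x)\Big)d\Big\}\ge0 .$$

The expression in braces is affine in each of $v$ and $\lambda$. These range over closed convex sets, the second of which is compact. By the minimax theorem [19, Corollary 37.3.2], a single $\lambda$ makes the expression nonnegative for all $v$. Scaling $v$ shows that $\lambda\in\Lambda$, and $v=0$ gives the inequality. For (i), take $z=x+sv$, divide by $s$, and argue in the same way. ∎

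We will interpolate on $\Omega$ at the following nodes.

**LEMMA 2.2.** *Let $w:\Omega\to(0,\infty)$ be continuous and $j\ge1$. Let $V$ be the space of restrictions to $\Omega$ of polynomials of degree less than $j$, and let $N=\dim V\le(n+1)^{j-1}$. There are nodes $z_1,\dots,z_N\in\Omega$ and a map $\varphi:\Omega\to\mathbb R^N$, with $w\varphi_i\in V$, such that*

$$\frac{q(z)}{w(z)}=\sum_{i=1}^N\varphi_i(z)\frac{q(z_i)}{w(z_i)}\quad\text{for all } q\in V,\ z\in\Omega. \tag{2.3}$$

*Moreover, if the $s$ rows of a matrix $E$ are values of $\varphi$ and $\rho\ge1$, then*

$$\det(I+\rho E^TE)\le\rho^N\binom{s+N}{N}. \tag{2.4}$$

*Proof.* Fix a basis $q_1,\dots,q_N$ of $V$ and choose the nodes to maximize $|\det(q_l(z_i)/w(z_i))|$. The maximum is positive, so (2.3) determines $\varphi$. Up to sign, a square minor of $E$ is the factor by which this determinant changes when some nodes are replaced by other points of $\Omega$. Its absolute value is therefore at most one. By the Cauchy–Binet formula, the left side of (2.4) is at most $\sum_l\rho^l\binom sl\binom Nl\le\rho^N\binom{s+N}N$. ∎

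## 3. IR algorithm.

The parameters are $r\in[0,1)$, $\beta>0$, $\gamma>0$, $\delta_0>0$, and $c\ge1$. The last one controls the average number of evaluations per step. Define

$$K=\max\Big\{n^{p/2},\ \frac{n^p}{c}\prod_{i=1}^{p-1}\max\Big\{1,\frac{n^{i-1/2}}{c}\Big\}\Big\},\qquad a_j=\frac{n^{j/2}}{K\sqrt c}. \tag{3.1}$$

As in [8], a *restoration step* takes $u\in\Omega$ to $u^+\in\Omega$ with

$$\|h(u^+)\|\le r\|h(u)\|,\qquad \|u^+-u\|\le\beta\|h(u)\|. \tag{3.2}$$

Iteration $k$ works at the scale $\delta=\delta_k=2^{-k}\delta_0$. We write $R(z)$ for the point obtained from $z$ by restoration steps, continued until $\|h\|\le\eta_k$. The tolerance $\eta_k\in(0,\delta^{p+1}]$ is arbitrary, and $\eta_k=0$ is allowed if $r=0$. To *sample* $z$ means to compute $R(z)$ and $F(z)=f(R(z))$. Repeated samples of one point are regarded as distinct.

For $x\in\Omega$, let $h_x$ be a continuous model of $h$, such as its Taylor polynomial of degree $p$ at $x$ or $h$ itself. Put

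$$w_x(z)=\delta^{p+1}+\|z-x\|^{p+1}+\|h_x(z)\|. \tag{3.3}$$

An iteration consists of one or more *runs*. A run records the polygonal path $x(s)$, $0\le s\le t$, through its accepted points, together with a counter $B$ and one memory for each *level* $j=1,\dots,p+1$. The models, and the meaning of storing a sample, are specified after the algorithm.

**ALGORITHM 1.** *Choose $x^0\in\Omega$. Set $\mu\leftarrow\gamma K$ and $k\leftarrow0$.*

**Step 1.** *Restoration.* Set $\delta=\delta_k$, compute $y^k=R(x^k)$ and $f(y^k)$, and set $x\leftarrow y^k$.

**Step 2.** *Start of a run.* Set $t\leftarrow0$, $x(0)=x$, $B\leftarrow0$, $j\leftarrow1$, and empty the memories. Let $w^0=w_x$. Sample the $N^0$ nodes that Lemma 2.2 gives for $w^0$ and degree less than $p+1$. Let $\varphi^0$ be the associated map and $q^0$ the polynomial interpolant of these samples.

**Step 3.** *Optimization.*

**Step 3.1.** *Model.* Compute $q_j$ by Procedure 2.

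**Step 3.2.** *Search.* Look for $z\in\Omega$ with

$$q_j(z)\le f(x)-2j\mu\,w_x(z). \tag{3.4}$$

If there is none and $j\le p$, increase $j$ by one and go to Step 3.1. If there is none and $j=p+1$, set $x^{k+1}=x$, increase $k$ by one, and go to Step 1.

**Step 3.3.** *Descent test.* Sample $z$, and accept it if

$$F(z)\le f(x)-(2j-1)\mu\,w_x(z). \tag{3.5}$$

- If $z$ is rejected and $j\le p$, store the sample at level $j$ and add $n^j$ to $B$.
- If $z$ is accepted and $j\ge2$, store the sample at level $j-1$ and add $n^{j-1}$ to $B$.

Then, if $z$ is accepted, extend the path by the segment from $x$ to $R(z)$, traversed at constant speed in time $\max\{1,\|R(z)-x\|/\delta\}$. Update $t$ and set $x\leftarrow R(z)$.

**Step 4.** *Regularization.* If $z$ was rejected with $j=p+1$, or if

$$B>ct+n^p\log n, \tag{3.6}$$

double $\mu$ and go to Step 2. Otherwise set $j\leftarrow1$ and go to Step 3.1.

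The models are defined in the Hilbert space

$$\mathcal H=\mathbb R^{N^0}\oplus L^2\big([0,\infty);(\mathbb R^n)^{\otimes p}\big)\oplus\ell^2 .$$

Each sample $\sigma$ taken in Step 3 receives its own coordinate vector $e_\sigma$ in the last summand. If it is taken at $z$, we put $y_\sigma=(F(z)-q^0(z))/w_x(z)$. For the current $x$ and $t$, define

$$\Phi_j(z)=\frac1{w_x(z)}\Big(w^0(z)\varphi^0(z),\ \ s\mapsto a_j\delta\,\mathbf 1_{s\le t}\,(z-x(s))^{\otimes p},\ \ 0\Big). \tag{3.7}$$

The memory of level $j$ is a list of pairs, each formed by a vector of $\mathcal H$ and a number. Let $S_j$ be the span of these vectors. Let $\hat\theta_j\in S_j$ be the element whose inner product with each stored vector is the corresponding number.

**PROCEDURE 2.** *Model of level $j$.*

**(a)** *Nodes.* Sample the nodes $z_i$ that Lemma 2.2 gives for $w_x$ and degree less than $j$. Call these samples $\sigma_i$, and put

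$$\Psi(z)=\Phi_j(z)-\sum_i\varphi_i(z)\big(\Phi_j(z_i)+e_{\sigma_i}\big).$$

Until the next call at this level, *storing* a sample $\sigma$ of $z$ at level $j$ means appending the pair

$$\Big(\Psi(z)+e_\sigma,\ \ y_\sigma-\sum_i\varphi_i(z)y_{\sigma_i}\Big).$$

**(b)** *Geometry.* While some $z\in\Omega$ satisfies $\operatorname{dist}(\Psi(z),S_j)^2>3$, sample such a point and store the sample at level $j$.

**(c)** *Prediction.* Return

$$q_j(z)=q^0(z)+w_x(z)\Big(\sum_i\varphi_i(z)y_{\sigma_i}+\langle\hat\theta_j,\Psi(z)\rangle\Big).$$

*Remarks.*

1. When a sample is about to be stored, $e_\sigma$ is orthogonal to $S_j$ and to $\Psi(z)$. Hence
$$\operatorname{dist}(\Psi(z)+e_\sigma,S_j)^2=1+\operatorname{dist}(\Psi(z),S_j)^2. \tag{3.8}$$
So the stored vectors are linearly independent, and $\hat\theta_j$ is well defined.
2. Each $q_j$ is a polynomial of degree at most $p$ on $\Omega$. Level $j$ measures the terms of degree less than $j$ anew, with $O(n^{j-1})$ nodes, and relies on its memory for the others.
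3. The thresholds in (3.4) and (3.5) interlace. Therefore a sample stored at level $j$ in Step 3.3 satisfies
$$|F(z)-q_j(z)|>\mu\,w_x(z). \tag{3.9}$$
We call it a *mistake* of level $j$.
4. The algorithm uses no Lipschitz constant.

## 4. Convergence.

The first hypothesis is that of [8], imposed at the points visited by the present method.

**Assumption A1.** Every restoration step requested by the algorithm returns a point satisfying (3.2).

Such steps exist if $\|h\|$ gives an error bound on $\Omega$ with factor $\beta$. For $m=0$ the assumption is void. The other two hypotheses concern smoothness.

**Assumption A2.** The function $f$ is $C^p$ near $\operatorname{conv}\Omega$. For $x,z\in\operatorname{conv}\Omega$ we have $\|\nabla f(x)\|\le L_f$ and $\|\nabla^pf(x)-\nabla^pf(z)\|\le L\|x-z\|$.

**Assumption A3.** For $x,z\in\Omega$ we have $\|h(z)-h_x(z)\|\le L_h\|z-x\|^{p+1}$.

Assumption A3 holds for Taylor models if $\nabla^ph$ is Lipschitz continuous on $\operatorname{conv}\Omega$. It holds with $L_h=0$ if $h_x=h$ or $m=0$. We assume A1–A3 throughout this section and put

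$$\kappa=\frac{\beta\max\{1,L_h\}}{1-r}\quad(\kappa=0\text{ if }m=0),\qquad M=L+\kappa L_f .$$

Summing (3.2) gives $\|R(z)-z\|\le\beta\|h(z)\|/(1-r)\le\kappa w_x(z)$. Together with Taylor's theorem, this yields

$$|f(z)-T_x(z)|\le Mw_x(z),\qquad |F(z)-T_x(z)|\le Mw_x(z). \tag{4.1}$$

Thus the error $\xi_\sigma=(F(z)-T_x(z))/w_x(z)$ of a sample is at most $M$ in absolute value.

In the next three lemmas we consider an arbitrary instant of a run. We let $Q$ be the number of evaluations made in the run so far.

**LEMMA 4.1.** *For each level $j$ there is $\theta_j\in\mathcal H$, whose last component is $(\xi_\sigma)$, such that at all times up to that instant $\hat\theta_j$ is the orthogonal projection of $\theta_j$ on $S_j$, and every model returned at level $j$ satisfies*

$$T_x(z)-q_j(z)=w_x(z)\langle\theta_j-\hat\theta_j,\Psi(z)\rangle\quad\text{for all }z\in\Omega. \tag{4.2}$$

*Moreover,*

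$$B\le4p\,(KM/\mu)^2(Q+ct). \tag{4.3}$$

*Proof.* The path lies in $\operatorname{conv}\Omega$ and has speed at most $\delta$. So $s\mapsto\nabla^pf(x(s))/p!$ is Lipschitz continuous, and its derivative $A(s)$ satisfies $\|A(s)\|\le M\delta$ almost everywhere. When $T_{x(s)}(z)$ is differentiated in $s$, the terms telescope, and we obtain

$$T_{x(t')}(z)=T_{x(0)}(z)+\int_0^{t'}\langle A(s),(z-x(s))^{\otimes p}\rangle\,ds\qquad(t'\le t).$$

Let $\xi^0$ be the vector of errors of the samples in Step 2. By (2.3), $q^0=T_{x(0)}+w^0\,(\varphi^0)^T\xi^0$ on $\Omega$. Define

$$\theta_j=\big(-\xi^0,\ \mathbf 1_{[0,t]}A/(a_j\delta),\ (\xi_\sigma)\big).$$

Then

$$\|\theta_j\|^2\le M^2\left(Q+cK^2t/n^j\right), \tag{4.4}$$

and at all times up to the instant considered, $T_x(z)-q^0(z)=w_x(z)\langle\theta_j,\Phi_j(z)\rangle$. Hence $y_\sigma=\langle\theta_j,\Phi_j(z)+e_\sigma\rangle$ for a sample $\sigma$ of $z$. Every stored number is therefore the inner product of $\theta_j$ with the stored vector. This proves the assertion about $\hat\theta_j$, and (4.2) follows from the definition of $q_j$.

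Storing a vector $v=\Psi(z)+e_\sigma$ increases $\|\hat\theta_j\|^2$ by

$$\langle\theta_j-\hat\theta_j,v\rangle^2/\operatorname{dist}(v,S_j)^2 .$$

For a mistake, the inner product equals $(F(z)-q_j(z))/w_x(z)$. The denominator is at most $4$, by (3.8) and the stopping rule in (b). By (3.9), the increase is at least $\mu^2/4$. So level $j$ makes at most $4\|\theta_j\|^2/\mu^2$ mistakes. Multiply by $n^j$, use (4.4) and $n^j\le n^p\le K^2$, and sum over $j\le p$ to obtain (4.3). ∎

To count the geometry samples, expand the second component of (3.7) in powers of $z-x$ and delete the terms of degree less than $j$. Call the resulting vector $\bar\Phi_j(z)$. By (2.3), replacing $\Phi_j$ by $\bar\Phi_j$ does not change $\Psi$.

**LEMMA 4.2.** *Let $\Gamma$ be the Gram matrix of the vectors $\bar\Phi_j(z)$ of any $\nu$ samples of the run, each formed at the time of its sample. Then*

$$\log\det(I+\Gamma)\le0.3\,\nu+C(ct+n^p\log n).$$

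*Proof.* Write $\Gamma=\Gamma^0+\Gamma^1$, according to the first two components in (3.7). Both matrices are positive semidefinite, so $\det(I+\Gamma)\le\det(I+\Gamma^0)\det(I+\Gamma^1)$.

Every point $x$ of the path satisfies $\|x-x(0)\|\le\delta t$. With A3, this gives $w^0(z)\le C(1+t)^{p+1}w_x(z)$. By (2.4),

$$\log\det(I+\Gamma^0)\le CN^0\big(1+\log(1+t)\big)+\log\binom{\nu+N^0}{N^0}.$$

We have $N^0\le Cn^p$ and $N^0\log(1+t)\le t+N^0\log N^0$. The binomial theorem gives $\binom{\nu+N^0}{N^0}\le1.1^\nu\,11^{N^0}$. Hence

$$\log\det(I+\Gamma^0)\le0.1\,\nu+C(t+n^p\log n). \tag{4.5}$$

If $t=0$ or $j=p+1$, then $\Gamma^1=0$ and we are done. Otherwise, for $1\le i\le p$, $0\le u\le t$, and $W\in(\mathbb R^n)^{\otimes i}$, define $U_i(u)W\in L^2$ by

$$(U_i(u)W)(s)=\mathbf 1_{s\le u}\,\operatorname{Sym}\Big(W\otimes\Big(\frac{x(u)-x(s)}\delta\Big)^{\otimes(p-i)}\Big),$$

where $\operatorname{Sym}$ is the orthogonal projection on symmetric tensors. For a sample of $z$ at time $u$, put $d=(z-x(u))/\delta$. The second component of $\bar\Phi_j(z)$ is

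$$a_j\frac{\delta^{p+1}}{w_{x(u)}(z)}\sum_{i=j}^p\binom pi U_i(u)d^{\otimes i},\qquad\text{where }\ \frac{\delta^{p+1}\|d\|^i}{w_{x(u)}(z)}\le1. \tag{4.6}$$

For $u'\le u$ we have $\|U_p(u)W-U_p(u')W\|\le\sqrt{u-u'}\,\|W\|$. For $i<p$, differentiation at fixed $s$ gives

$$U_i(u)W-U_i(u')W=(p-i)\int_{u'}^uU_{i+1}(v)\big(W\otimes\dot x(v)/\delta\big)\,dv. \tag{4.7}$$

Put $b_i=n^i/c$. For $\lambda>0$, let $V_\lambda$ be the sum of the ranges of the maps $U_i(u')$, where $1\le i\le p$ and $u'\le t$ is a positive multiple of $\lambda b_i$. Then

$$\dim V_\lambda\le\sum_{i=1}^pn^i\frac{t}{\lambda b_i}=\frac{pct}\lambda .$$

Given $u$ and $i$, let $u'$ be the largest multiple of $\lambda b_i$ not exceeding $u$. Since $U_i(0)=0$, we always have $U_i(u')W\in V_\lambda$. Downward induction on $i$, using (4.7) and $\|\dot x\|\le\delta$, now shows that

$$\operatorname{dist}(U_i(u)W,V_\lambda)\le(p-i)!\,\lambda^{p-i+1/2}\,b_i\cdots b_{p-1}\sqrt{b_p}\,\|W\| .$$

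By (3.1), $K\ge n^{-(p-i)/2}b_i\cdots b_p$, which is equivalent to $(b_i\cdots b_{p-1})^2b_p\le cK^2n^{-i}$. So $a_jb_i\cdots b_{p-1}\sqrt{b_p}\le1$ for $i\ge j$. It follows that the squared distance of each vector (4.6) from $V_\lambda$ is at most $C_0\max\{\lambda,\lambda^{2p}\}$, where $C_0\ge1$ depends only on $p$. By the variational characterization of eigenvalues, the eigenvalues $\chi_1\ge\chi_2\ge\cdots$ of $\Gamma^1$, extended by zeros, satisfy

$$\sum_{i>pct/\lambda}\chi_i\le C_0\,\nu\max\{\lambda,\lambda^{2p}\}\quad\text{for all }\lambda>0. \tag{4.8}$$

Let $\varrho=10C_0pct$. The choice $\lambda=1/(10C_0)$ gives $\sum_{i>\varrho}\log(1+\chi_i)\le0.1\,\nu$. For $i\le\varrho$, choose $\lambda=2pct/i$. The left side of (4.8) is then at least $i\chi_i/2$, so $\chi_i\le C(\nu/\varrho)(\varrho/i)^{2p+1}$ and

$$1+\chi_i\le\Big(1+\frac\nu{10\varrho}\Big)\,C\Big(\frac\varrho i\Big)^{2p+1}.$$

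Since $\sum_{i\le\varrho}\log(\varrho/i)\le\varrho$, we get $\log\det(I+\Gamma^1)\le0.2\,\nu+Cct$. Adding (4.5) completes the proof. ∎

**LEMMA 4.3.** *At every instant of a run, $Q\le C(ct+n^p\log n)$.*

*Proof.* Fix a level $j$. Let $\nu_j$ count its nodes and stored samples, and let $g_j$ count the samples taken in part (b). By (3.8), the Gram determinant of the stored vectors is at least $4^{g_j}$.

The $\nu_j$ vectors $\bar\Phi_j(z)+e_\sigma$ have Gram matrix $I+\Gamma$. The stored vectors are obtained from them by a block diagonal matrix $Z$, with one block $[-E\ \ I]$ for each call, where $E$ is as in Lemma 2.2. By (2.4), $\det(ZZ^T)\le2^{\nu_j}$. Write $Z=(ZZ^T)^{1/2}Y$, where $Y$ has orthonormal rows. Then

$$4^{g_j}\le\det\big(Z(I+\Gamma)Z^T\big)=\det(ZZ^T)\det(I+Y\Gamma Y^T)\le2^{\nu_j}\det(I+\Gamma).$$

As $0.3<\frac12\log2$, Lemma 4.2 gives $g_j\le\frac34\nu_j+C(ct+n^p\log n)$. Hence

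$$g_j\le3(\nu_j-g_j)+C(ct+n^p\log n). \tag{4.9}$$

It remains to count the nodes and the trial points of Step 3.3. Call a *pass* the execution of Step 3 from $j=1$ until that step is left. A pass that reaches level $J$ and no further uses at most $Cn^{J-1}$ nodes and trial points. Each pass before the current one either ends with an acceptance at level $1$, which increases $t$ by at least one, or increases $B$ by at least $n^{J-1}$. Including Step 2 and the current pass, there are at most $C(t+B+n^p)$ nodes and trial points. By Step 4, $B\le ct+n^p\log n+n^p$. Summing (4.9) over $j$ finishes the proof. ∎

**LEMMA 4.4.** *Every model of level $p+1$ satisfies*

$$|T_x(z)-q_{p+1}(z)|\le CKM\,w_x(z)\quad\text{for all }z\in\Omega. \tag{4.10}$$

*Moreover, there is $C_1$, depending only on $p$ and $L_h$, such that $\mu$ is never doubled when $\mu\ge C_1KM$.*

*Proof.* The map $w_x\Phi_{p+1}$ is polynomial of degree at most $p$. By (2.3), $\Psi(z)=-\sum_i\varphi_i(z)e_{\sigma_i}$ at level $p+1$. So the vectors of one call involve only the coordinates of its own samples, and are orthogonal to those of earlier calls.

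Suppose the call has $N$ nodes and $g$ geometry samples. By (3.8) and (2.4), $4^g\le\det(I+EE^T)\le2^{g+N}$, whence $g\le N$. At the end of the call, the component of $\Psi(z)$ orthogonal to $S_{p+1}$ has norm at most $\sqrt3$ and involves at most $2N$ coordinates $e_\sigma$. By (4.2),

$$|T_x(z)-q_{p+1}(z)|\le\sqrt{6N}\,M\,w_x(z).$$

Since $N\le Cn^p\le CK^2$, this is (4.10).

By (4.1) and (4.10), $|F(z)-q_{p+1}(z)|\le\mu w_x(z)$ when $\mu\ge C_1KM$ and $C_1$ is large enough. Then (3.4) implies (3.5) at level $p+1$. Finally, (4.3) and Lemma 4.3 give $B\le C(KM/\mu)^2(ct+n^p\log n)$, which excludes (3.6) for large $C_1$. ∎

Define

$$\Delta=f(y^0)-\min_\Omega f+2\kappa L_f\delta_0^{p+1}.$$

**THEOREM 4.1.** *Let A1–A3 hold. Every iteration of Algorithm 1 ends, and $x^{k+1}$ is a $(\delta_k,\bar\mu)$-minimizer, where $\bar\mu=C_2K(\gamma+M)$ and $C_2\ge1$ depends only on $p$ and $L_h$. The number of evaluations of $f$ in iterations $0,\dots,k$ is at most*

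$$C\left[(1+\kappa\delta_0^p)\frac{c\,\Delta}{\gamma K\delta_k^{p+1}}+n^p\log n\,\Big(k+1+\log\Big(1+\frac M\gamma\Big)\Big)\right]. \tag{4.11}$$

*In iteration $k$, the function $f$ is evaluated only at points of $\Omega$ where $\|h\|\le\eta_k$.*

*Proof.* By Lemma 4.4, $\gamma K\le\mu\le K\max\{\gamma,2C_1M\}$ throughout. Hence iterations $0,\dots,k$ contain at most $k+C+\log_2(1+M/\gamma)$ runs.

An accepted point lowers $f$ by at least $\gamma Kw_x(z)$. Since $\|R(z)-x\|\le\|z-x\|+\kappa w_x(z)$, it increases $t$ by at most $(1+\kappa\delta^p)w_x(z)/\delta^{p+1}$. The restoration that opens iteration $i+1$ raises $f$ by at most $\kappa L_f\delta_i^{p+1}$, so the sum of all decreases is at most $\Delta$. The values of $t$ reached in the runs of iterations $0,\dots,k$ therefore sum to at most

$$(1+\kappa\delta_0^p)\,\Delta/(\gamma K\delta_k^{p+1}).$$

Lemma 4.3 now gives (4.11). Every loop of the algorithm evaluates $f$, so each iteration ends.

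When iteration $k$ ends, (3.4) has no solution at level $p+1$. By (4.1) and (4.10), for $x=x^{k+1}$ and all $z\in\Omega$,

$$f(z)\ge q_{p+1}(z)-CKMw_x(z)\ge f(x)-CK(\gamma+M)w_x(z).$$

By A3, $w_x(z)\le\delta_k^{p+1}+(1+L_h)\|z-x\|^{p+1}+\|h(z)\|$, which proves (2.2). Finally, $x$ and all points where $f$ is evaluated are restored points. ∎

We can now state the counterpart of [8, Theorem 4.2].

**THEOREM 4.2.** *Let A1–A3 hold, and let $x^*$ be a limit point of $\{x^k\}$. Then $x^*$ is feasible and*

$$f(x^*)\le f(z)+\bar\mu\left(\|z-x^*\|^{p+1}+\|h(z)\|\right)\quad\text{for all }z\in\Omega.$$

*If $\Omega$ is a polytope and $h$ is $C^1$ near $x^*$, then $x^*$ is a KKT point with a multiplier of norm at most $\bar\mu$. If, in addition, $p\ge2$ and $h$ is $C^2$ near $x^*$, then the second-order condition of Lemma 2.1(ii) holds at $x^*$.*

*Proof.* The constant $\bar\mu$ in Theorem 4.1 is independent of $k$, and $\delta_k\to0$. By continuity of $f$ and $h$, $x^*$ is a $(0,\bar\mu)$-minimizer. Apply Lemma 2.1. ∎

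A KKT point satisfies AGP with a constant sequence. So for polytopes the case $p=1$ already gives both conclusions of [8, Theorem 4.2] for the present method, without CPLD.

## 5. Implementation.

### 5.1. Subproblems.

The space $\mathcal H$ enters only through inner products. Those in $L^2$ are multiples of

$$\int_0^{\min\{t,t'\}}\big((z-x(s))^T(z'-x(s))\big)^p\,ds,$$

where the integrand is piecewise polynomial. The choice of nodes, the geometry test, and the search (3.4) are global problems over $\Omega$ that need no evaluations of $f$. They are semialgebraic if $\Omega$ is a polytope and $h_x$ is a Taylor polynomial. Hard subproblems are to be expected for $p\ge2$, since even checking the second-order condition on the critical cone is NP-hard [17].

### 5.2. Computing an approximate KKT point.

We call $y\in\Omega$ an *$\varepsilon$-KKT point* if, for some $\rho\ge0$,

$$\nabla f(y)^Td+\rho\|\nabla h(y)^Td\|\ge-\varepsilon\|d\|\quad\text{for all }d\in\mathcal T_\Omega(y). \tag{5.1}$$

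Its infeasibility will be bounded separately. For convex $\Omega$, the minimax theorem shows that (5.1) is the usual condition: for some $\lambda$ with $\|\lambda\|\le\rho$, the vector $-\nabla f(y)-\nabla h(y)\lambda$ is within $\varepsilon$ of the normal cone of $\Omega$ at $y$.

**COROLLARY 5.1.** *Let A1–A3 hold, let $h$ be differentiable, and take $c=1$. For $0<\varepsilon\le\bar\mu\delta_0^p$, Algorithm 1 followed by one final step yields an $\varepsilon$-KKT point $y$, with $\rho\le C\bar\mu$ and $\|h(y)\|\le2(\varepsilon/\bar\mu)^{(p+1)/p}$, using at most*

$$C(1+\kappa\delta_0^p)\,n^{\frac{p^2+1}{2p}}\,\frac{(\gamma+M)^{1+1/p}\Delta}{\gamma\,\varepsilon^{(p+1)/p}}+Cn^p\log n\,\Big(1+\log\frac{\bar\mu\delta_0^p}\varepsilon+\log\Big(1+\frac M\gamma\Big)\Big)$$

*evaluations. The final step evaluates $f$ only at points of $\Omega$ that satisfy the same bound on $\|h\|$.*

*Proof.* For $c=1$ we have $K=n^{(p^2+1)/2}\ge n^p$. Let $x=x^{k+1}$, $\delta=\delta_k$, and

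$$Y=\{z\in\Omega:\ \|z-x\|\le\delta,\ \|h(z)\|\le2\delta^{p+1}\}.$$

On polynomials of degree at most $p$, the functionals $q\mapsto(q(z)-q(z'))/\|z-z'\|$, for distinct $z,z'\in Y$, form a bounded set. Its span has dimension $N\le Cn^p$. Choose $N$ of them whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, each of the others is a combination of these with coefficients in $[-2,2]$.

With $2N$ evaluations we find a polynomial $q$ on which the chosen functionals take the same values as on $f$. The function $f-T_x$ is $L\delta^p$-Lipschitz on $Y$. Hence $q-T_x$ is $2NL\delta^p$-Lipschitz on $Y$, and $f-q$ is $C\bar\mu\delta^p$-Lipschitz there.

Put $\omega=\gamma\delta^{p+1}+q(x)-\min_Yq$. By (2.2), $\omega\le C\bar\mu\delta^{p+1}$. Let $y$ minimize $q+\omega g$ on $Y$, where

$$g(z)=\|z-x\|/\delta+\max\{0,\ \|h(z)\|/\delta^{p+1}-1\}.$$

Since $g(x)=0$, we have $g(y)<1$. So $Y$ contains all points of $\Omega$ near $y$, and for these points

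$$f(z)-f(y)\ge-C_3\bar\mu\delta^p\|z-y\|-C_3\bar\mu\|h(z)-h(y)\|,$$

with $C_3\ge1$ depending only on $p$ and $L_h$. Passing to tangent directions gives (5.1) with tolerance $C_3\bar\mu\delta^p$. Take the first $k$ for which this is at most $\varepsilon$. Then $\delta_k^p\ge\varepsilon/(2^pC_3\bar\mu)$, and (4.11) gives the count. ∎

For $m=0$ and $\gamma=L$, the leading term is

$$C\,n^{(p^2+1)/(2p)}L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}.$$

A tensor of order $p$ has $n^{p-1}$ fibers, each of norm at most its operator norm. So if $\nabla^pf$ has Lipschitz constant $L_{\rm op}$ in the operator norm, we may take $L=n^{(p-1)/2}L_{\rm op}$, and the term becomes

$$C\,n^{(p+1)/2}L_{\rm op}^{1/p}\Delta\,\varepsilon^{-(p+1)/p}.$$

For $p=2$ this is the order obtained in [11], now with feasible evaluations on any compact set.

## 6. Worst-case examples.

Here $m=0$. We consider possibly randomized algorithms that know $\Omega$ and evaluate $f$ only on $\Omega$. An algorithm *solves* a family of functions if, for each member, it returns a $(\delta,\mu)$-minimizer with probability at least $3/4$. Its cost is its worst-case number of evaluations. Dividing $x$ by $\delta$ and $f$ by $L\delta^{p+1}$, we may assume $\delta=L=1$ in the proofs.

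The first example hides a descending path, as in lower bounds for local search [1].

**THEOREM 6.1.** *Let $p\ge2$. There is $C$, depending only on $p$, with the following property. Suppose that $L,\delta,\Delta>0$, $n\ge C$, $\mu\ge n^{p/2}L$, and*

$$C\le T:=\frac{L\Delta}{\mu^2\delta^{p+1}}\le n^{p/2}.$$

*Then there are a finite set $\Omega\ni0$ in $\mathbb R^n$ and a family of functions, satisfying A2 with constant $L$ and $f(0)-\min_\Omega f\le\Delta$, that costs at least $n^pT/C$ evaluations to solve.*

*Proof.* Let $\nu=\lfloor(n-5)/(4p)\rfloor$. A *letter* is an element of $\{1,\dots,\nu\}^p$, so there are $N=\nu^p$ letters. Put

$$A=\mu\big(2+(p+2)^{(p+1)/2}\big),\qquad H=\lceil C'A\rceil,\qquad S=\lfloor T/C''\rfloor,$$

where first $C'$ and then $C''$ are chosen large in terms of $p$. We may assume $1\le S\le\sqrt N/2$. Also $S\le\mu\le H^{p-1}$.

*The set.* We use one coordinate $t$ and four blocks of coordinates $(v,(y_{g,l})_{g\le p,\,l\le\nu})$. Any remaining coordinates are zero. The code of a letter $(l_1,\dots,l_p)$ is the block vector with $v=1$, $y_{g,l_g}=1$ for each $g$, and zeros elsewhere.

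Let $\lambda_i$ be the continuous function that equals $1$ on $[2i-1,2i+3]$, vanishes outside $(2i-2,2i+4)$, and is affine on the two remaining intervals. Take a word $a=(a_1,\dots,a_S)$ and an integer $0\le t\le(2S-1)H$. The point $X(t,a)$ has first coordinate $t$. Whenever $\lambda_i(t/H)>0$, its block number $i\bmod4$ is $H\lambda_i(t/H)$ times the code of $a_i$. Its other blocks are zero. Let $\Omega$ be the set of all these points. Between consecutive integers only one $\lambda_i$ varies, so

$$\|X(t+1,a)-X(t,a)\|^2\le p+2 .$$

*The functions.* Fix a smooth $\eta$ that equals $1$ on $[-2,4]$ and vanishes outside $(-3,5)$. For a word $b$ with letters $b_i=(b_{i,1},\dots,b_{i,p})$, define

$$m_i=\eta\Big(\frac tH-2i\Big)H^{-p}\Big(v^p-\prod_{g=1}^py_{g,b_{i,g}}\Big),$$

using the coordinates of block $i\bmod4$, and put

$$P=1-\prod_{i=1}^S(1-m_i),\qquad f_b=A\big(-t+2(H^p+t)P\big).$$

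Near any point of $\operatorname{conv}\Omega$, $f_b$ depends on at most $1+5(p+1)$ coordinates. Since $t\le2H^p$, its partial derivatives of order $p+1$ there are at most $A/H$ times a constant depending only on $p$. So A2 holds with $L=1$ if $C'$ is large.

At $X(t,a)$, the value of $m_i$ is $\lambda_i(t/H)^p$ if $a_i\ne b_i$, and zero otherwise. Thus $0\le P\le1$ on $\Omega$, and $f_b(0)-\min_\Omega f_b\le2ASH\le\Delta$ if $C''$ is large.

*The minimizers.* Consider a point $X(t,a)$. We may assume that $a_i=b_i$ whenever $\lambda_i(t/H)=0$.

- If $P=0$, then $a=b$. Increasing $t$ by one lowers $f_b$ by $A$, unless $t$ is maximal.
- If $P=1$, then $f_b=A(2H^p+t)$ and $t\ge1$. Decreasing $t$ by one lowers $f_b$ by at least $A$.
- If $0<P<1$, exactly one letter is wrong, and its $\lambda_i$ is the one that varies. Change $t$ by one in the direction in which $\lambda_i$ decreases. Then $P$ drops by at least $H^{-p}$, so $f_b/A=t(2P-1)+2H^pP$ drops by at least $2-1=1$.

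By the choice of $A$, the only $(1,\mu)$-minimizer is $X((2S-1)H,b)$.

*The cost.* Prefix all words with two fixed letters, indexed $-1$ and $0$. A *test at position $i$* asks whether $(b_{i-1},b_i)$ equals a given pair. For $t/H\in[2i-2,2i]$, only $\lambda_{i-2},\lambda_{i-1},\lambda_i$ can be nonzero, and two consecutive ones equal $1$. If the pair with these two indices is wrong, then $P=1$. Otherwise one more test determines $P$. So each evaluation can be simulated by two tests, and a correct output supplies a positive test at position $S$.

Let $b$ be uniformly random. Suppose that the family is solved with $Q$ evaluations, where $2Q+1\le NS/4$. Fixing the random choices of the algorithm, we get a deterministic strategy of at most $NS/4$ tests that obtains a positive test at position $S$ with probability at least $3/4$.

Run this strategy against an oracle that works in phases $i=1,\dots,S$. In phase $i$ the oracle answers truthfully at positions up to $i$ and negatively at later positions. The phase ends with the first positive answer at position $i$. The tests of phase $i$ form an initial segment of a list of at most $NS/4$ tests that depends only on $b_1,\dots,b_{i-1}$. A test in this list at a position beyond $i$ is true with probability $N^{-2}$. So the oracle ever lies with probability at most $S^2/(4N)\le1/16$.

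If the oracle never lies and the strategy succeeds, all $S$ phases are completed. Order the letters by their first appearance as a candidate for $b_i$ at position $i$ in the $i$th list, with the others last. Let $n_i$ be the rank of $b_i$. Then $n_i$ is uniform on $\{1,\dots,N\}$, and a completed phase $i$ contains at least $n_i$ tests. Markov's inequality for $\sum_i(N-n_i)$ shows that $\sum_in_i\le NS/4$ has probability at most $2/3$. Since $2/3+1/16<3/4$, we have a contradiction. Hence $2Q+1>NS/4$, which proves the theorem. ∎

To compare with Theorem 4.1, take $\gamma=L$ and $\delta_0=\delta$. We have $K=n^p/c$ in two cases:

- $p=2$ and $\sqrt n\le c\le n$, so that $\bar\mu/L$ ranges from order $n$ to order $n^{3/2}$;
- $p=3$ and $c=n^{3/2}$, so that $\bar\mu/L$ is of order $n^{3/2}$.

In both, (4.11) with $k=0$ is at most $Cn^p(T+\log n)$, where $T$ is computed with $\mu=\bar\mu$. Thus Algorithm 1 is optimal up to a constant factor in these cases, for large $n$ and $C\log n\le T\le n^{p/2}$.

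For every $p$, a large $c$ gives $K=n^{p/2}$. The second example, adapted from the nearly orthogonal constructions of [12, 15], shows that this is almost the least possible order of $\mu/L$.

**THEOREM 6.2.** *Let $p\ge1$, $\delta>0$, and $\mu\ge L>0$. There are a finite set $\Omega\ni0$ in $\mathbb R^n$ and a family of functions, satisfying A2 with constant $L$ and $f(0)-\min_\Omega f\le C\mu\delta^{p+1}$, that costs at least*

$$\tfrac14\exp\big(n(L/\mu)^{2/p}/C\big)-1$$

*evaluations to solve. Here $C$ depends only on $p$.*

*Proof.* Let $A=\mu(2+2^{(p+1)/2})$ and $\vartheta=(C'A)^{-1/p}\le1/2$, with $C'$ large. Put $N=\lfloor\exp((n-1)\vartheta^2/4)\rfloor$. By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^{n-1}$ have inner product exceeding $\vartheta$ in absolute value with probability at most $2e^{-(n-1)\vartheta^2/2}$. A union bound gives unit vectors $u_1,\dots,u_N$ with $|u_i^Tu_l|\le\vartheta$ for $i\ne l$.

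Let $\Omega=\{0\}\cup\{(1,u_l):l\le N\}$ and $\psi(s)=\max\{0,4s-3\}^{p+2}$. Define

$$f_i(t,v)=A\Big(t-2(u_i^Tv)^p+2\sum_{l\ne i}(u_i^Tu_l)^p\,\psi(u_l^Tv)\Big).$$

On $\operatorname{conv}\Omega$ we have $(u_l+u_{l'})^Tv\le3/2$ for $l\ne l'$, so at most one argument of $\psi$ exceeds $3/4$. Hence $\|\nabla^{p+1}f_i\|\le CA\vartheta^p\le1$ there.

The values of $f_i$ are $0$ at the origin, $-A$ at $(1,u_i)$, and $A$ at the other points of $\Omega$. So $(1,u_i)$ is the only $(1,\mu)$-minimizer. For uniformly random $i$, an algorithm with $Q$ evaluations returns it with probability at most $(Q+1)/N$. Therefore $Q\ge3N/4-1$. ∎

In particular, a cost polynomial in $n$ requires $\mu/L$ to be at least of order $(n/\log n)^{p/2}$.

## 7. Final remarks.

When the constraints are inexpensive and restoration succeeds, function values at restored points suffice for optimality conditions of every order that the smoothness of $f$ permits. They also give the exponent $(p+1)/p$ of methods that use $p$ derivatives.

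Several questions remain. Our lower bounds concern $(\delta,\mu)$-minimizers rather than $\varepsilon$-KKT points. They match (4.11) only in the cases listed after Theorem 6.1, and we do not know whether the relation (3.1) between $c$ and $K$ is sharp elsewhere. It would be useful to identify constraint sets for which the global subproblems can be replaced by tractable ones at the same evaluation cost. Nonsmooth objectives, proposed for study in [8], are not covered here.
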